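# MINIMAX ERROR PROBABILITIES OF R- AND L-ESTIMATORS OF LOCATION UNDER ASYMMETRIC CONTAMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** M-, L- and R-estimators of location are compared by their maximal probability of an error exceeding $a$ scale units. The error distribution is normal with a fixed, known proportion $\varepsilon<1/2$ of arbitrary contamination, and $a$ exceeds the maximal bias of the median. If $a\le1$ or $\varepsilon\ge1/(1+e^2)$, an R-estimator with truncated normal scores is shown to attain the known-scale minimax probability up to a factor bounded in the sample size, although it makes no use of the scale. Some L-estimator attains the minimax exponential rate if and only if the breakdown probability of one particular trimmed mean decays at least that fast. Whenever an L-estimator attains the rate, so does an R-estimator. For $\varepsilon<1/(1+e^4)$ and large $a$, neither class attains it.

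*Key words and phrases:* Robust estimation, M-, L- and R-estimators, asymmetric contamination, large deviations, minimax, unknown scale.

## 1. Introduction and summary

Under symmetric $\varepsilon$-contamination of the normal distribution, the M-, L- and R-estimators are tied: each class contains an estimator with minimax asymptotic variance (Huber (1964), Jaeckel (1971)). Collins (2000) compared these three estimators under asymmetric contamination, with $\varepsilon$ fixed. In his tables the tie is broken. The M-estimator, which needs a known scale, has the smallest maximal bias, and the R-estimator comes ahead of the L-estimator.

This paper asks whether the tie can be restored. With $\varepsilon$ fixed, a natural criterion which combines bias and variability is the maximal probability of an error larger than a given tolerance $a$. Huber (1968) solved the minimax problem for such probabilities by an M-estimator, assuming known scale. Can the R- and L-estimators, retuned for this criterion, do as well?

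Section 2 describes the estimators and the minimax bound. Section 3 treats the R-estimator, Section 4 treats the trimmed mean, and Section 5 compares the two classes as a whole. For $0<\varepsilon<1/2$ and $a$ larger than the maximal bias of the median, the main results are:

(1) If $a\le1$, or if $\varepsilon\ge1/(1+e^2)$, the maximal error probability of the R-estimator is within a bounded factor of the known-scale minimax value at all sample sizes.

(2) Under the same conditions, the exponential rate of the trimmed mean is the smaller of the minimax rate and the rate of its own breakdown probability. For all $\varepsilon$ and $a$, comparison of these two numbers decides whether any L-estimator attains the minimax rate.

(3) For $\varepsilon<1/(1+e^4)$ and large $a$, no L- or R-estimator attains the minimax rate.

*Remark 1.* The closest earlier results are local. Rieder (1980) derived minimax estimators from robust tests, and Rieder (1981) showed that truncated scores give asymptotically maximin rank tests. In that work the contamination and the shift are of order $n^{-1/2}$, so a linear approximation to the statistic suffices. With $\varepsilon$ and $a$ fixed, the correct linear approximation is necessary (Theorem 3(i)), but (2) and (3) show that it is not sufficient. This bears on the question in Remark 2 of Collins (2000) about the relation between the two kinds of asymptotics.

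*Remark 2.* Exponential rates for location estimators were studied by Sievers (1978) and by Kester and Kallenberg (1986), who found optimal M-estimators and noted the connection with Huber's gross error problem. The Bahadur optimality of rank tests (Hájek (1974)) concerns large deviations under the null hypothesis, where rank statistics are distribution-free. Here they are needed under a contaminated alternative. Oliveira *et al.* (2025) obtain minimax orders of error for the trimmed mean under contamination and moment conditions. For the variance criterion on certain other symmetric neighborhoods, R-estimators are known to be minimax while L-estimators are not (Collins (1983), Collins and Wiens (1989)).

## 2. The estimators and the minimax bound

Let $X_1,\dots,X_n$ be independent with distribution $F((x-\theta)/\sigma)$, where $F=(1-\varepsilon)\Phi+\varepsilon G$, $G$ is arbitrary, and $0<\varepsilon<1/2$ is known. Write $\phi=\Phi'$ and $\bar\Phi=1-\Phi$. For a sequence of estimators $T=\{T_n\}$, put
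$$r_n(T)=\sup_{\theta,G}P\{|T_n-\theta|>a\sigma\},\qquad \mathcal E(T)=\liminf_{n\to\infty}\,[-n^{-1}\log r_n(T)].$$
Let $r_n^*$ be the infimum of $r_n(T)$ over all estimators when $\sigma$ is known. We take $\sigma=1$. The L- and R-estimators are scale-equivariant, so all results for them hold with $\sigma$ unknown.

We assume throughout that
$$a>a_0=\Phi^{-1}\big(1/[2(1-\varepsilon)]\big),$$
since otherwise $r_n^*\ge1/2$. The letter $K$ denotes positive constants depending only on $\varepsilon$ and $a$.

Define $c>0$ by
$$e^{-2ac}\,\bar\Phi(c-a)-\bar\Phi(c+a)=\tilde\varepsilon,\qquad \tilde\varepsilon=\varepsilon/(1-\varepsilon). \tag{2.1}$$
The left side decreases in $c$ from $2\Phi(a)-1$ to $0$, so there is a unique solution. Put
$$A=e^{a^2/2-ac}\,\bar\Phi(c-a),\qquad Z=2\Phi(c)-1+2A,\qquad \alpha=A/Z,$$
$$\rho=(1-\varepsilon)e^{-a^2/2}Z,\qquad C=-\log\rho .$$

An *L-estimator* is $\int F_n^{-1}\,dm$, where $F_n$ is the empirical distribution function and $m$ is a probability measure on $(0,1)$ symmetric about $1/2$. An *R-estimator* is the midpoint of $\sup\{t:S_n(t)>0\}$ and $\inf\{t:S_n(t)<0\}$, where
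$$S_n(t)=\sum_i\operatorname{sign}(X_i-t)\,J\big(R_i/(n+1)\big).$$
Here $R_i$ is the rank of $|X_i-t|$, and $J\not\equiv0$ is nonnegative, nondecreasing and integrable on $(0,1)$. The three estimators to be compared are:

- $T_M$, the M-estimator with score $\psi_c(x)=\max[-c,\min(c,x)]$;
- $T_L$, the $\alpha$-trimmed mean, for which $m$ is uniform on $[\alpha,1-\alpha]$;
- $T_R$, the R-estimator with
$$J(p)=\begin{cases}\Phi^{-1}\big((1+Zp)/2\big),&0\le p\le1-2\alpha,\\ c,&1-2\alpha\le p\le1.\end{cases} \tag{2.2}$$

They have the same forms as the estimators of Collins (2000), with constants that now depend on $a$ as well as $\varepsilon$.

Huber's (1968) least favorable density for $\theta=-a$ is
$$q(x)=(1-\varepsilon)\max\{\phi(x+a),\,e^{-2ac}\phi(x-a)\},$$
and that for $\theta=a$ is $q(-x)$. The function $g=qe^{a\psi_c}/\rho$ is a symmetric probability density. It equals $\phi/Z$ on $[-c,c]$ and has mass $\alpha$ in each tail.

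Let $\Sigma=\sum\psi_c(X_i)$. The two-point bound at $\theta=\pm a'$, with $a'\downarrow a$, gives $r_n^*\ge\frac12\rho^nE_ge^{-a|\Sigma|}$. Monotonicity of $\psi_c$ gives $r_n(T_M)\le2\rho^nE_g[e^{-a\Sigma};\Sigma\ge0]$. By the Berry–Esseen theorem,
$$K^{-1}n^{-1/2}\rho^n\le r_n^*\le r_n(T_M)\le Kn^{-1/2}\rho^n. \tag{2.3}$$
We call $T$ *rate minimax* if $\mathcal E(T)=C$.

## 3. Error probabilities of the R-estimator

Consider the condition
$$a\le1\quad\text{or}\quad ac\le1. \tag{3.1}$$
By (2.1), $\tilde\varepsilon<e^{-2ac}$. So (3.1) holds for every $a>a_0$ when $\varepsilon\ge1/(1+e^2)\approx0.119$.

**THEOREM 1.** *Let $0<\varepsilon<1/2$ and $a>a_0$, and suppose that (3.1) holds. Then $r_n(T_R)\le Kn^{-1/2}\rho^n$ for all $n$. Consequently*
$$\sup_n\,r_n(T_R)/r_n^*<\infty .$$

All proofs are in the Appendix. For Theorem 1, the order statistics of the $|X_i|$ are integrated out one at a time. The cost of moving an order statistic away from its score is shown to outweigh the resulting gain in the exponential moment of $S_n$. The idea comes from Talagrand's (1996) transportation inequality for the normal law. The least favorable density is not log-concave, however, and a different argument is required.

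## 4. Error probabilities of the trimmed mean

Put
$$D(p)=p\log\frac p\varepsilon+(1-p)\log\frac{1-p}{1-\varepsilon}.$$
Since $\alpha\rho=e^{ac}[\varepsilon+(1-\varepsilon)\bar\Phi(c+a)]$, we have $\alpha>\varepsilon$. The sample contains more than $\alpha n$ outliers with probability $e^{-nD(\alpha)+o(n)}$, and $T_L$ then breaks down. Hence
$$r_n(T_L)\ge e^{-nD(\alpha)+o(n)}. \tag{4.1}$$
The next theorem shows that this is the only obstacle to rate minimaxity.

**THEOREM 2.** *Let $0<\varepsilon<1/2$ and $a>a_0$.*

(i) *If (3.1) holds, then $-n^{-1}\log r_n(T_L)\to\min\{C,D(\alpha)\}$.*

(ii) *If (3.1) fails, then $D(\alpha)<C$.*

*Hence $T_L$ is rate minimax if and only if $D(\alpha)\ge C$.*

Table 1 gives some rounded values.

Table 1. Exponential rates of the maximal error probabilities.

| $\varepsilon$ | $a$ | $c$ | $\alpha$ | $D(\alpha)$ | $\mathcal E(T_M)=\mathcal E(T_R)$ | $\mathcal E(T_L)$ |
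|---|---|---|---|---|---|---|
| 0.01 | 0.25 | 1.49 | 0.075 | 0.089 | 0.025 | 0.025 |
| 0.01 | 0.5 | 1.58 | 0.070 | 0.078 | 0.11 | 0.078 |
| 0.01 | 1 | 1.47 | 0.11 | 0.17 | 0.41 | 0.17 |
| 0.05 | 0.5 | 0.95 | 0.21 | 0.15 | 0.065 | 0.065 |
| 0.05 | 1 | 0.95 | 0.25 | 0.23 | 0.27 | 0.23 |
| 0.10 | 0.5 | 0.62 | 0.31 | 0.16 | 0.035 | 0.035 |
| 0.10 | 1 | 0.69 | 0.33 | 0.20 | 0.17 | 0.17 |

The local theory corresponds to letting $a$ and $\varepsilon$ tend to $0$ with $c$ fixed. Then $C\to0$ and $D(\alpha)\to\infty$, so the obstacle disappears.

## 5. Comparison of the classes

When $T_L$ or $T_R$ fails to be rate minimax, no other choice of weights or scores can help.

**THEOREM 3.** *Let $0<\varepsilon<1/2$ and $a>a_0$.*

(i) *A rate minimax L-estimator must be $T_L$, and a rate minimax R-estimator must be $T_R$.*

(ii) *For fixed $a$ and $\varepsilon\to0$, $\mathcal E(T_L)\to0$, whereas $C\to a^2/2$.*

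(iii) *Fix $\varepsilon$ and let $a$ be sufficiently large. Then $T_L$ is rate minimax if $\varepsilon>1/(1+e^2)$, and is not if $\varepsilon<1/(1+e^2)$. If $\varepsilon<1/(1+e^4)$, then $T_R$ is not rate minimax.*

## 6. Conclusions

The following hold in the contaminated normal model with $0<\varepsilon<1/2$ and $a>a_0$.

1. Under (3.1), and in particular for tolerances up to one standard deviation, the M- and R-estimators are tied up to a bounded factor. Ignorance of the scale then costs at most such a factor.

2. The class of L-estimators contains a rate minimax member exactly when $D(\alpha)\ge C$.

3. If some L-estimator is rate minimax, then so is some R-estimator, because $D(\alpha)\ge C$ implies (3.1). The converse fails for $a\le1$ and small $\varepsilon$. The M-estimator is always rate minimax, while for $\varepsilon<1/(1+e^4)$ and large $a$ no R-estimator is. So the order M, R, L found by Collins (2000) reappears as a strict nesting of the regions of optimality.

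4. Condition (3.1) is sufficient for the R-estimator. The exact boundary of its region of optimality is not determined here.

## Appendix

Let $h=\phi/\bar\Phi$. We use the facts that $h'=h(h-x)\in(0,1)$ and that $h$ is convex (Sampford (1953)). In particular $\log h$ is concave. We also use the values
$$h(0)=\sqrt{2/\pi},\qquad h'(0)=2/\pi,\qquad h'(1)<0.81,\qquad h'(1.4)<0.85,$$
$$h(1.4)>1.854,\qquad h(3.4)<3.658.$$

Both $T_R$ and $T_L$ are odd and nondecreasing in each observation. Moving the outliers to $+\infty$ therefore gives
$$r_n(T)\le2P_Q\{T_n>0\},\qquad Q=(1-\varepsilon)N(-a,1)+\varepsilon\delta_\infty. \tag{A.1}$$
Other notation is local to each proof, except that the Lemma is part of the proof of Theorem 1.

**PROOF OF THEOREM 1.** Let $\mathcal Y$ be $[0,\infty)$ followed by a copy of $[0,1]$, whose points count as larger than every real number. Put $Y_i=|X_i|$ if $X_i$ is finite. For an outlier, let $Y_i$ be uniform on the appended interval.

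For $0\le z\le c$, let $w_z$ be the measure on $\mathcal Y$ with density $\phi(y)\cosh a(y-z)$ on $[0,\infty)$ and with mass $\frac12\tilde\varepsilon e^{a^2/2+az}$ spread uniformly over the appended interval. Then
$$E_Q[e^{az\operatorname{sign}X};\,Y\in dy]=(2\rho/Z)\,w_z(dy). \tag{A.2}$$
Define
$$I(z,y)=w_z[0,y]-w_z[0,z],\qquad x=\frac{I(z,y)}{\phi(z)},\qquad v=\frac1{\phi(z)}\int_z^y\phi(s)\sinh a(s-z)\,ds,$$
where $y$ is read as $\infty$ in the last integral if it lies in the appended interval. Then
$$\partial_zI\ge-\phi(z)(1+av),\qquad x\le1/h(z-a). \tag{A.3}$$
The second inequality holds because the left side of (2.1), with $z$ in place of $c$, is at least $\tilde\varepsilon$. Also, by (2.1), the $w_c$-mass above $y$ is exactly $A-I(c,y)$.

For $bx<1$ put
$$H_b(x)=b^{-2}[bx+(1-bx)\log(1-bx)],\qquad H_0(x)=x^2/2.$$

**LEMMA.** *Under (3.1) there are $\zeta>0$ and a function $b$ on $[0,c]$ with the following properties. It is continuously differentiable, with bounded derivative, apart from at most one upward jump. It satisfies $b(z)\le h(z-a)$. For all $z$ and $y$, we have $bx\le0.99$ and*
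$$\Delta\,H_b(x)-av\ge\zeta\,1\{y\ge c+1\},\qquad\text{where }\Delta=b'-b^2+zb. \tag{A.4}$$

*Proof.* Put $\hat a=\max(a,1)$ and $t=\hat a(z+\eta)$, with $\eta>0$ small. Take
$$b(z)=\begin{cases}0.92\,\hat a\,(t-1/t),&z\le2.4,\\ 0.99\,h(z-a),&z>2.4.\end{cases}$$
If $a>1$, then $c\le1/a$, so only the first case occurs and $t\le1+a\eta$.

For $z\le2.4$, calculation gives
$$\Delta=1.84\,\hat a^2+\tfrac{0.08}{0.92}\,b^2+0.92(\hat a^2-1)(1-t^2)-\eta b .$$
Hence, for small $\eta$,
$$\Delta\ge1.83\,\hat a^2+0.08\,b^2,\qquad b\le0.8z,\qquad b<0.99\,h(z-a). \tag{A.5}$$
For the last inequality, note that $b\le O(\eta)$ when $\hat az\le1$. Otherwise $a\le1$, and $0.92(z-1/z)-0.99h(z-1)$ is increasing on $[1,2.4]$ and negative at $2.4$. In particular the jump of $b$ is upward.

For $z>2.4$, the equation for $h'$ gives $\Delta\ge ab$.

If $b$ and $x$ are positive, then $bx\le0.99$ by (A.3). If both are negative, then $t<1$, $|x|\le ze^{t^2}$ and $z|b|\le0.92(1-t^2)$, so $bx\le0.92$. It remains to prove (A.4).

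*Case $y<z$.* Put $d=z-y$. Then
$$|x|=\int_0^de^{zs-s^2/2}\cosh as\,ds\ge\int_0^de^{zs/2}\,ds .$$
As functions of $|x|$, both $v$ and $H_b(x)$ vanish at $0$. Their derivatives are $\tanh ad\le ad$ and $b^{-1}\log(1+b|x|)$. So it suffices to show that
$$b^{-1}\log(1+b|x|)\ge\vartheta d,\qquad\text{where }\vartheta=a^2/\Delta\le1.$$
This is clear for $b\le0$. For $b>0$, the bounds above give $\vartheta b\le z/2$ in both ranges of $z$. Hence $b|x|\ge\vartheta b\int_0^de^{\vartheta bs}ds=e^{\vartheta bd}-1$, as required.

*Case $y>z$.* Since $H_b$ increases on $x>0$, the appended interval reduces to $y=\infty$. Put $d=y-z\in(0,\infty]$, $k(r)=e^{-sr-r^2/2}$ and $M(s)=\int_0^dk(r)\,dr$. Then $x\pm v=M(z\mp a)$. We claim that
$$(1/M)'(s)=\int_0^drk(r)\,dr\Big/M(s)^2\le\gamma(s),\qquad\text{where }\gamma(s)=h'(\max(s,0)).$$
Indeed, consider $\gamma M^2-\int_0^drk$ as a function of $d$. It vanishes at $0$. It is nonnegative at $\infty$, where $M=1/h(s)$. Its derivative is $k(d)(2\gamma M-d)$. Since $2\gamma>1$ and $k$ is log-concave, $2\gamma k(d)-1$ is first positive and then negative, and hence so is $2\gamma M-d$. This proves the claim.

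Integrating over $s$ gives
$$2v\le\Gamma\,(x^2-v^2),\qquad\Gamma=\int_{z-a}^{z+a}\gamma(s)\,ds .$$
Combine this with the standard inequality $H_b(x)\ge x^2/[2(1-bx/3)]$. With $u=v/x\in(0,1)$, we obtain
$$av/H_b(x)\le a\Gamma(1-u^2)+\tfrac23\,a\,u\max(-b,0). \tag{A.6}$$

Suppose $z\le2.4$. If $a\le1$, then $\Gamma\le h(3.4)-h(1.4)<1.81$. If $a>1$, then $z<1$ and $\Gamma\le a(h'(1)+1)<1.81a$. Maximizing over $u$ bounds (A.6) by $1.81\hat a^2+b^2/16$. By (A.5), this is at most $\Delta-0.02$.

Suppose $z>2.4$. The function $h(z+1)-1.99h(z-1)$ is decreasing there, and is below $-0.03$ at $2.4$. So $\Gamma\le b-0.03$, and (A.6) is at most $\Delta-0.03a$.

Finally, $H_b(x)$ is bounded away from $0$ on $y\ge c+1$. This proves the Lemma. $\square$

Now put
$$\Lambda(z,y)=-\log(1-bx),\qquad W(z,y)=\phi(z)\Lambda(z,y)/b,$$
with $W=I$ when $b=0$. Both functions are bounded. Apart from the jump, $\Lambda$ is Lipschitz in $z$, uniformly in $y$.

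Regard $W$ as a function of $I$ and $\beta=b/\phi(z)$. Its partial derivatives are $e^\Lambda$ and $\phi^2H_b(x)e^\Lambda\ge0$. So $W$ is nondecreasing in $b$, its jump in $z$ is upward, and
$$W(z,dy)=e^{\Lambda(z,y)}\,w_z(dy). \tag{A.7}$$
By (A.3),
$$\partial_zW+\phi(z)(1+\Lambda)\ge\phi(z)\,e^\Lambda\,[\Delta H_b(x)-av].$$
After decreasing $\zeta$, the Lemma therefore gives
$$\partial_zW+\phi(z)(1+\Lambda)\ge\zeta\,\phi(z)\,1\{y\ge c+1\}. \tag{A.8}$$

We may assume that $n$ is large. Put
$$\lambda=2n/Z,\qquad m=\lfloor(1-2\alpha)n\rfloor,\qquad j=n-m,\qquad z_i=J(i/n).$$
Then $\lambda\int_{z_{i-1}}^{z_i}\phi=1$ for $i\le m$, and $\lambda A=2\alpha n\in(j-1,j]$.

Let $S$ be the signed rank statistic at $0$ which gives score $z_{i-1}$ to rank $i\le m$ and score $c$ to the higher ranks. Since $J$ is monotone, $|S-S_n(0)|\le c$. So $T_R>0$ implies $S\ge-c$.

Let $B$ be the number of $i\le m$ with $Y_{(i)}\ge c+1$. By (A.2),
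$$E_Qe^{aS+\zeta B}=\rho^n(\lambda/n)^n\,n!\;U_0(0),$$
where
$$U_m(y)=\frac{[A-I(c,y)]^j}{j!},\qquad U_{i-1}(y)=\int_{y'>y}U_i(y')\,e^{\zeta1\{y'\ge c+1\}}\,w_{z_{i-1}}(dy').$$

Since $b(c)\le h(c-a)=\phi(c)/A$, monotonicity in $b$ gives $W(c,y)\le-A\log(1-I(c,y)/A)$. Using also the boundedness of $W$, and (A.8) on $[z_m,c]$, we get
$$U_m(y)\le K\,(A^j/j!)\,e^{-\lambda W(z_m,y)}.$$

For $i\le m$, integrating (A.8) over $[z_{i-1},z_i]$ gives
$$\zeta1\{y\ge c+1\}-\lambda W(z_i,y)\le1+\delta_i+\Lambda(z_{i-1},y)-\lambda W(z_{i-1},y).$$
Here $\delta_i$ bounds the oscillation of $\Lambda$ on that interval, and $\sum\delta_i\le K$. By (A.7),
$$\int_{y'>y}e^{\Lambda(z,y')-\lambda W(z,y')}\,w_z(dy')\le\lambda^{-1}e^{-\lambda W(z,y)}.$$
So each step from $i$ to $i-1$ multiplies the coefficient of $e^{-\lambda W}$ by at most $e^{1+\delta_i}/\lambda$. Since $W(0,0)=0$, Stirling's formula yields
$$E_Qe^{aS+\zeta B}\le K\rho^n\,\frac{n!}{n^n}\,e^m\,\frac{(\lambda A)^j}{j!}\le K\rho^n. \tag{A.9}$$

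It remains to gain the factor $n^{-1/2}$. By (A.9),
$$P_Q\{S\ge-c,\ B>m/2\}\le K\rho^ne^{-\zeta m/2}.$$
On $\{B\le m/2\}$, condition on the $Y_i$ and tilt the law of the signs by $e^{aS}$. The signs remain independent. For $m/4<i\le m/2$, the score $z_{i-1}$ is bounded away from $0$, and the tilted odds $e^{2a(z_{i-1}-Y_{(i)})}$ are bounded away from $0$ and $\infty$. Thus $S$ has tilted variance at least $n/K$, and its summands are bounded.

By the Berry–Esseen theorem, every unit interval has tilted probability at most $Kn^{-1/2}$. Summing $e^{-aS}$ over unit intervals gives
$$P_Q\{S\ge-c\mid Y_1,\dots,Y_n\}\le Kn^{-1/2}\,E_Q[e^{aS}\mid Y_1,\dots,Y_n]\quad\text{on }\{B\le m/2\}.$$
The theorem follows from (A.9), (A.1) and (2.3). $\square$

**PROOF OF THEOREM 2(i).** By (2.3) and (4.1), only an upper bound on $P_Q\{T_L>0\}$ is needed. Put
$$k=\lfloor\alpha n\rfloor,\qquad Y=(X+c)_+,\qquad\mu=\frac{c(1-2\alpha)}{1-\alpha},\qquad\bar Q(b)=\varepsilon+(1-\varepsilon)\bar\Phi(b+a).$$
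The event $X_{(n-k)}=\infty$ has probability $e^{-nD(\alpha)+o(n)}$. Off this event, $T_L>0$ implies
$$b:=X_{(n-k)}>0\qquad\text{and}\qquad\sum_{i<n-k}Y_{(i)}>(1-\alpha)n\mu-(b+c). \tag{A.10}$$
Define
$$\Psi(b,\lambda)=\alpha\log\frac\alpha{\bar Q(b)}+(1-\alpha)\left[\lambda\mu-\log\left(\frac{1-\varepsilon}{1-\alpha}\int_{-\infty}^be^{\lambda(x+c)_+}\phi(x+a)\,dx\right)\right].$$
For $b\ge0$ we have $0<\mu<b+c$, so there is a unique maximizer $\lambda=\lambda(b)$. It will be seen to decrease in $b$.

Given $X_{(n-k)}=b$, the lower observations form a sample from $N(-a,1)$ truncated at $b$. Apply Chernoff's bound with parameter $\lambda(b)_+$ to (A.10), and integrate against the density of $X_{(n-k)}$. This bounds the probability of (A.10) by
$$Kn\int_0^\infty e^{-n\Psi(b,\lambda(b)_+)}\,e^{Kb}\,\phi(b+a)\,db .$$
So it suffices to prove
$$\Psi(b,\lambda(b)_+)\ge\min\{C,D(\alpha)\}\qquad(b\ge0). \tag{A.11}$$

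*Step 1: derivatives.* Let $E$ refer to the density on $(-\infty,b]$ proportional to $e^{\lambda(b)(x+c)_+}\phi(x+a)$, and let $p$ be its value at $b$. Then $EY=\mu$. Put
$$\ell=b+c,\qquad d=\ell-\mu,\qquad m_i=EY^i,\qquad v=m_2-\mu^2.$$
Differentiation in $b$ gives
$$\lambda'=-pd/v,\qquad\chi:=-p'/p=b+a-\lambda+p(1+d^2/v).$$
For a fixed polynomial $f$, it also gives $(Ef(Y))'=p\tilde f(\ell)$, where $\tilde f$ is the residual of $f(Y)$ after linear regression on $Y$.

A nonzero residual changes sign at least twice in $(0,\ell)$. Taking $f(y)=y^2$ shows that $v$ and $m_2$ increase with $b$. Next take $f(y)=y^2(y-s)$, with $s$ the current value of $m_3/m_2$. The roots of $\tilde f$ sum to $s<\ell$, so all three are below $\ell$, and $\tilde f(\ell)>0$. Hence $m_3/m_2$ also increases.

On $(0,\ell)$ the density of $Y$ has logarithmic derivative $\lambda-b-a+\ell-y$. Put $N=E[Y^2(\ell-Y)]$. Integrating by parts against $y^2$ and against $y^2(\ell-y)$ gives
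$$\chi m_2=2\mu+N+p\big[(1+d^2/v)m_2-\ell^2\big]\ge2\mu+N, \tag{A.12}$$
$$\ell(2\mu+N)-3m_2=E\big[Y^2(\ell-Y)(b+a-\lambda+Y)\big]. \tag{A.13}$$
The inequality in (A.12) is the Cauchy–Schwarz inequality. In particular $p$ decreases.

Write $\Psi(b)=\Psi(b,\lambda(b))$ and $u=(1-\alpha)p/\alpha$. Then
$$\frac{\Psi'(b)}\alpha=\frac{\phi(b+a)}{\bar\Phi(b+a)+\tilde\varepsilon}-u.$$
So $\Psi'$ has the sign of $\omega-\tilde\varepsilon$, where $\omega(b)=\phi(b+a)/u-\bar\Phi(b+a)$. In turn, $\omega'$ has the sign of
$$\Theta=\chi+u-b-a=p(1/\alpha+d^2/v)-\lambda.$$
At $b=c$ the tilted law is $g$ conditioned on $(-\infty,c]$. Therefore
$$\lambda(c)=a,\qquad u(c)=h(c-a),\qquad\omega(c)=\tilde\varepsilon,\qquad\Psi(c)=C.$$

*Step 2: $\Theta>0$ on $[0,c]$.* By (A.12),
$$\Theta\ge2\mu/m_2+c-m_3/m_2+u-a,$$
and the right side decreases in $b$. Let $\tau^2\le\min(1,c^2/3)$ be the variance of the standard normal law truncated to $[-c,c]$. At $b=c$ the right side is
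$$\frac{2c(1-\tau^2)}{c^2+\tau^2}+h(c-a)-a\ \ge\ \frac{(3-c^2)_+}{2c}+h(c-a)-a .$$
If $c\le1$, then (3.1) gives $a\le1/c\le(3-c^2)/(2c)$. If $c>1$, then $a\le1$ and $h(c-a)>0.79+0.63(c-1)$. This settles $c\ge4/3$, and for $1<c<4/3$ we have $(3-c^2)/(2c)>0.45$. In each case $\Theta>0$.

*Step 3: $\Theta$ is nonincreasing on $[c,\infty)$.* Since $v'\ge0$,
$$\Theta'\le(p/v)\,[3d-\chi(v/\alpha+d^2)].$$
Here $\lambda\le a$, so (A.12) and (A.13) give both $\chi\ge3/\ell$ and $\chi\ge2\mu/m_2$.

Put $r=d/\mu$ and $s=v/(\alpha\mu^2)$. Both increase with $b$. At $b=c$ we have $r=1/(1-2\alpha)$ and $P\{Y=0\}=\alpha/(1-\alpha)$. Hence $2\alpha r\le r-1$ and $s\ge1$ for all $b\ge c$.

If $s\ge r$, then $v/\alpha+d^2\ge d\ell$, and the first bound on $\chi$ gives $\Theta'\le0$.

If $1\le s\le r$, the second bound reduces the claim to $2(s+r^2)\ge3r(1+\alpha s)$. This follows from
$$2r^2-3r+s(7-3r)/2>0 .$$
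The left side is linear in $s$. At $s=1$ it equals $2r^2-4.5r+3.5>0$, and at $s=r$ it equals $(r^2+r)/2>0$.

*Step 4: conclusion.* By Steps 2 and 3, $\Psi$ decreases on $[0,c]$. On $[c,\infty)$ it first increases and then possibly decreases. Also $\bar Q(b)<\alpha$ for $b\ge c$. So $\Psi(b,0)$, which is the Bernoulli divergence of $\alpha$ from $\bar Q(b)$, has positive derivative there and tends to $D(\alpha)$.

If $\lambda(b)>0$ for all $b$, then $\liminf_{b\to\infty}\Psi(b)\ge D(\alpha)$, and (A.11) follows. Otherwise $\lambda(b_1)=0$ for some $b_1>c$, and $\Psi'(b_1)=\partial_b\Psi(b_1,0)>0$. Then $\Psi\ge C$ on $[0,b_1]$, and $\Psi(b,0)\ge\Psi(b_1)\ge C$ for $b\ge b_1$. Again (A.11) follows. $\square$

**PROOF OF THEOREM 2(ii).** Put
$$\kappa=ac,\qquad\nu=\frac{1-2\alpha}\alpha,\qquad x=\frac{\Phi(c-a)}{\bar\Phi(c-a)}=\frac{h(c-a)}{h(a-c)},\qquad y=\frac{h(c-a)}{h(c+a)}.$$
For all $\varepsilon$ and $a$, (2.1) gives
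$$\alpha\rho=\frac{(1-\varepsilon)e^{-\kappa}}{1+x}=\frac{\varepsilon e^\kappa}{1-y}. \tag{A.14}$$
Hence
$$\frac{C-D(\alpha)}\alpha=\nu\kappa-(1+\nu)\log\frac{1+\nu}{1+x}+\log(1-y). \tag{A.15}$$

Now let $a>1$ and $\kappa>1$. The truncated variance $\tau^2$ increases with $c$, the ratio $\tau^2/c^2$ decreases, and $\tau^2>0.29$ at $c=1$. So $a^2\tau^2>0.29$. From $\Phi(c-a)\ge\int_{-c}^c\phi(s+a)\,ds$ we get
$$x\ge\nu e^{-\kappa}(1+a^2\tau^2/2)>\nu e^{1-\kappa}/2.4 .$$
Thus (A.15) exceeds $f(\nu)+\log(1-y)$, where
$$f(\nu)=\nu\Big[1+\log^+\frac\nu{2.4x}\Big]-(1+\nu)\log\frac{1+\nu}{1+x}.$$
The function $f$ is concave on $[0,2.4x]$ and increasing thereafter. So it suffices to show that $-\log(1-y)$ is at most each of
$$f(0)=\log(1+x),\qquad f(2.4x)=x-(1+x)(u\log u-u+1),$$
where $u=(1+2.4x)/(1+x)$.

*Case $s=a-c\ge0$.* Here $x\le1$. From $c(c+s)>1$ we get $c>e^{-s/2}$. Log-concavity of $h$ then gives $h(-s)\le h(0)e^{-s/2}<h(0)c$. Hence
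$$\frac1y-\frac1x=\frac{h(s+2c)-h(s)}{h(-s)}\ge\frac{4/\pi}{h(0)}>1.59 .$$
It follows that
$$-\log(1-y)\le\frac y{\sqrt{1-y}}\le\frac x{\sqrt{(1+1.59x)(1+0.59x)}}\le\frac x{1+x}.$$
This is at most $f(0)$. It is also at most $f(2.4x)$, since $u\log u-u+1\le(u-1)^2/2$ gives $f(2.4x)\ge x-0.98x^2/(1+x)$.

*Case $c>a$.* Here $x>1$ and $h(c-a)\le xh(0)$. So
$$\frac1y-1\ge\frac{4a/\pi}{xh(0)}>\frac{1.59}x,\qquad-\log(1-y)\le\log\Big(1+\frac x{1.59}\Big).$$
The last expression is below $f(0)$. By its tangent of slope $0.29$, it is also at most $0.24+0.29x$. On the other hand, $f(2.4x)$ exceeds $0.59$ at $x=1$, and its derivative in $x$ is
$$u-2.4\log u\ge2.4(1-\log2.4)>0.29.$$
So $f(2.4x)\ge0.3+0.29x$. This proves (ii).

The last assertion of the theorem follows from (i), (ii) and (4.1). $\square$

**PROOF OF THEOREM 3.** (i) Let $u$ be odd, continuous and compactly supported. For small $s>0$ put $g_s=(1+su)g$. Its Kullback–Leibler divergence from $q$ is
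$$C_s=C+as\int\psi_c\,u\,g+O(s^2).$$
If $T_n>0$ with probability tending to $1$ under $g_s$, a change of measure gives $P_q\{T_n>0\}\ge e^{-nC_s+o(n)}$. In that case $\mathcal E(T)\le C_s$.

For an R-estimator with score function $J_1$, the statistic $S_n(0)/n$ converges under $g_s$ to $s\int\xi ug+o(s)$, where
$$\xi(x)=\operatorname{sign}(x)\,J_1\Big(\int_{-|x|}^{|x|}g\Big).$$

For a rate minimax L-estimator, $m$ has compact support in $(0,1)$, since otherwise breakdown has probability tending to $1$. Let $x_p$ be the $p$-quantile of $g$. Then $T_n$ converges under $g_s$ to $s\int\xi ug+o(s)$, where now
$$\xi(x)=\int\frac{p-1\{x\le x_p\}}{g(x_p)}\,m(dp).$$

In both cases $\xi$ is odd almost everywhere. Unless it is a multiple of $\psi_c$ almost everywhere, we can choose $u$ with $\int\psi_cug<0<\int\xi ug$, and then $\mathcal E(T)<C$. Proportionality means that $J_1$ is a multiple of (2.2), or that $m$ is uniform on $[\alpha,1-\alpha]$, respectively.

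(ii) We use the notation of (A.14). As $\varepsilon\to0$, we have $c\to\infty$, $\rho\to e^{-a^2/2}$, $\alpha=O(\phi(c))$ and $1-y\sim2a/c$. So $D(\alpha)\le\alpha\log(\alpha/\varepsilon)=O(c\,\phi(c))\to0$. Now apply (4.1).

(iii) Put $L=-\log\tilde\varepsilon$ and $\delta=1-2\alpha$. As $a\to\infty$, (2.1) gives $c\to0$ and $2\kappa\to L$. Further, $\nu\sim2c\,h(c-a)\to0$, $\delta\sim\nu/2$ and $x\sim y\sim\nu/L$. Multiplying the two expressions in (A.14) gives
$$C=D(\tfrac12)+\log(1-\delta)+\tfrac12\log[(1+x)(1-y)]=D(\tfrac12)-\delta+o(\delta).$$
Since $D'(\frac12)=L$, we have $D(\alpha)=D(\frac12)-L\delta/2+o(\delta)$. The assertions about $T_L$ follow from Theorem 2, according as $L<2$ or $L>2$.

The estimator $T_R$ breaks down when the proportion of outliers exceeds $\beta+o(1)$, where $\int_{1-\beta}^1J=\frac12\int_0^1J$. By (2.2), $\int_0^1J=c\,[1-\delta/2+o(\delta)]$, so $\beta=\frac12-\delta/4+o(\delta)$. Thus
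$$\mathcal E(T_R)\le D(\beta)=D(\tfrac12)-L\delta/4+o(\delta),$$
which is less than $C$ for large $a$ when $L>4$. $\square$
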